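# Routing at Any Width: Exact Bayesian Complexity of Affinely Gated Linear Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k+1$ linear experts with affine gates, $d$ inputs and $M$ outputs is a singular parameterization of a family of quadratic maps. Mehrabian and Mazloum (2026) computed its real log canonical threshold (RLCT) and multiplicity for $k=d=M=1$, and found a $\log\log n$ advantage over ordinary quadratic regression. We compute both invariants for all $k$, $d$ and $M$. With one output, the result covers every realizable truth and every true parameter. With several outputs, it covers every linear truth and almost every teacher of each size, with no limit on the number of redundant branches. It applies to Gaussian priors and to smooth compactly supported priors. When the routed and quadratic models have the same function class and the truth is linear, the $\log\log n$ advantage occurs at no more than one width. At that width, two outputs give $d\log\log n$. With several outputs and fewer branches, the Bayes factor grows as a power of $n$.

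## 1 Introduction

In a mixture of experts (Jacobs et al., 1991), many parameter values describe the same function. The marginal likelihood is then governed by the RLCT $\lambda$ and its multiplicity $m$, through the penalty $\lambda\log n-(m-1)\log\log n$ (Watanabe, 2009).

Mehrabian and Mazloum (2026) determined this pair for two scalar linear branches joined by an affine gate. Under a Gaussian prior it is $(3/2,2)$ on linear truth and $(3/2,1)$ otherwise. For $d$ inputs they obtained the local pair $((2d+1)/2,2)$ at one point over a linear truth. They left open the global problem for $d\ge2$ and all models with more than two branches.

We solve these problems for affine gates, and we also allow vector outputs. The central object is the map
$$(R,D_1,\dots,D_M)\longmapsto (R^\top D_j+D_j^\top R)_{j\le M},$$
which sends the router and the branch slopes to the quadratic coefficients.

**Contributions.**

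- **One output.** We give the local pair at every true parameter of every realizable truth, in terms of the inertia of the true quadratic form (Theorem 5.2).
- **Several outputs.** We give the dominant pair for almost every teacher of each size (Theorem 5.3). The multiplicity is unbounded. In one family it is not constant almost everywhere, because it counts the real irreducible factors of a polynomial attached to the teacher.
- **Priors.** We pass from local to global pairs without assuming compact support (Theorem 5.4). For one output this includes priors that are positive at some true parameter and vanish on the collapsed stratum while their support touches it. That case was open even for two branches. We also extend the logarithmic expansion of the induced density to every $d$ (Proposition 5.5).
- **Model selection.** We obtain the log Bayes factor against quadratic regression up to $O_p(1)$ (Theorem 6.1).

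**Scope.** The gates are affine, and the noise is Gaussian with known covariance. For several outputs we exclude a null set of teachers. Proposition 5.6 shows that a local classification at all of them would contain the RLCT problem for arbitrary polynomial maps.

## 2 Related Work

The closest work is that of Mehrabian and Mazloum (2026). We extend their model and their view of routing as a change of prior.

Aoyagi and Watanabe (2005) computed the RLCT of reduced-rank regression, whose coefficient map is a matrix product without symmetrization. For $d=1$, our local problem reduces to theirs. Treisman (2026) computes the local pair of that model at every true parameter. His argument with singular values and barycentric coordinates is the one we apply to the symmetrized product in Lemma D.1.

Cullen et al. (2026) obtain local learning coefficients of quadratic networks from the image of the Jacobian. For polynomial networks, Graziani (2026) computes the pair where the differential has maximal rank and bounds the threshold where the rank drops. Our formulas require exact values at points where the rank drops. For softmax-gated mixtures, Bariletto et al. (2026) study posterior contraction.

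Our fibers are related to Fano schemes of linear subspaces on intersections of quadrics. Debarre and Manivel (1998) treat general complete intersections, and Király and Larsen (2013) treat general quadrics containing a given subspace. The dimension count in Appendix D.2 is of the kind used in that literature.

We use standard local rules for RLCTs (Watanabe, 2009; Lin, 2017) and the continuation theory of Bernstein (1972) and Kashiwara (1976). Generic pairs on submodels are the inputs to the singular BIC of Drton and Plummer (2017).

## 3 Setup

**Definition 3.1 (Routed model).** Let $k,d,M\ge1$. The branches are affine maps $e_0,\dots,e_k:\mathbb R^d\to\mathbb R^M$. The gates are $g_i(x)=\frac1{k+1}+r_i^\top x$ for $1\le i\le k$, and $g_0=1-\sum_{i\ge1}g_i$. The output is $f=\sum_i g_ie_i$.

Let $R\in\mathbb R^{k\times d}$ have rows $r_i^\top$. Write the $j$th coordinate of the average branch as $s_{0j}+s_{1j}^\top x$. Collect the $j$th coordinates of $(e_i-e_0)/2$ in the vector $\delta_j+D_jx\in\mathbb R^k$. In the linear coordinates $\theta=(s_0,s_1,\delta,R,D)$,
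$$f_j(x;\theta)=s_{0j}+(s_{1j}+2R^\top\delta_j)^\top x+x^\top P_jx,\qquad P_j=R^\top D_j+D_j^\top R. \tag{1}$$
Put $T(u)=u(u+1)/2$ and $N=M\,T(d+1)$. Let $\Phi(\theta)=(p_0,p_1,P)\in\mathbb R^N$ be the vector of coefficients in (1).

The data are i.i.d., with $y=f^\star(x)+\xi$ and independent noise $\xi\sim\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ is known. The input has finite fourth moments, and no nonzero polynomial of degree at most two vanishes on it almost surely. The truth $f^\star$ is realizable. It has coefficient vector $q$ and quadratic part $Q=(Q_1,\dots,Q_M)$. The Kullback–Leibler loss is the polynomial
$$K(\theta)=\tfrac12(\Phi(\theta)-q)^\top G\,(\Phi(\theta)-q),\qquad G\succ0,$$
and the true set is $W_0=\Phi^{-1}(q)$.

**Local pairs.** Let $F$ be an analytic map vanishing at a point. There are $\kappa\ge0$ and an integer $m\ge1$ such that, in every sufficiently small neighborhood of the point,
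$$\operatorname{vol}\{\|F\|\le\varepsilon\}\asymp\varepsilon^{\kappa}\big(\log(1/\varepsilon)\big)^{m-1}\qquad(\varepsilon\to0) \tag{2}$$
(Watanabe, 2009, Theorem 7.1). We call $(\kappa,m)$ the *order* of $F$ and $(\lambda,m)=(\kappa/2,m)$ its *pair*. The zero map has order $(0,1)$. The local pairs of the model are those of $\Phi-q$.

We say that $(\lambda,m)$ *dominates* $(\lambda',m')$ if $\lambda<\lambda'$, or if $\lambda=\lambda'$ and $m\ge m'$. The same wording applies to orders.

**Priors.** A prior density $\varphi$ is *admissible* if it is a Schwartz function and is positive somewhere on $W_0$. This includes every nondegenerate Gaussian, and every smooth compactly supported density that is positive somewhere on $W_0$. Its *global pair* is $(\lambda_\varphi,m_\varphi)$, where $-\lambda_\varphi$ is the largest pole of $\zeta_\varphi(s)=\int K^s\varphi\,d\theta$ and $m_\varphi$ is the order of that pole.

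**Proposition 3.2 (Expressivity).** *A quadratic map is realizable if and only if the forms $Q_1,\dots,Q_M$ vanish on a common subspace of codimension at most $k$. In particular, $\Phi$ is surjective if and only if $k\ge d$.*

## 4 Geometry of the True Set

Let $M=1$, and put
$$X=\begin{pmatrix}R\\ D\end{pmatrix},\qquad J=\begin{pmatrix}0&I_k\\ I_k&0\end{pmatrix}.$$
Then $P=X^\top JX$ is a Gram matrix for a form of signature $(k,k)$. Let $Q$ have $a$ positive, $b$ negative and $z=d-a-b$ zero eigenvalues.

**Proposition 4.1 (Rank strata).** *For $M=1$, the form $Q$ is realizable if and only if $\max(a,b)\le k$. The ranks of $X$ on $W_0$ are exactly the numbers $a+b+t$ with $0\le t\le\min(k-a,k-b,z)$.*

For several outputs we organize the truths by the size of a model that generates them.

**Definition 4.2 (Teachers).** Let $0\le k_0\le\min(k,d)$ and $h=d-k_0$. A *teacher of size $k_0$* is a parameter of the model with $k_0+1$ branches, so that $Q_j=R_0^\top D_{0j}+D_{0j}^\top R_0$. A *padded teacher* is a point of $W_0$ whose matrices $R,D_j$ are obtained from $R_0,D_{0j}$ by appending $k-k_0$ zero rows.

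Size zero means linear truth. Sizes above $d$ produce no further truths.

If $R_0$ has full row rank, a linear change of the input makes $R_0=(I_{k_0},0)$. Then
$$Q_j=\begin{pmatrix}E_j&H_j\\ H_j^\top&0\end{pmatrix},\qquad H_j\in\mathbb R^{k_0\times h}. \tag{3}$$
For $B,C_1,\dots,C_M\in\mathbb R^{k\times h}$, define
$$L_C(B)=(B^\top C_j+C_j^\top B)_{j\le M}.$$

## 5 Exact Singular Complexity at Any Width

We first separate the regular directions from the singular ones. Write $J_{\alpha,\beta}=\operatorname{diag}(I_\alpha,-I_\beta)$.

**Theorem 5.1 (Local normal forms).** *In each case below there are analytic coordinates centered at the given point in which $K$ has the stated form. Some coordinates may not appear in it.*

(a) *Let $M=1$. At a point of $W_0$ with $\operatorname{rank}X=a+b+t$,*
$$K\asymp\|u\|^2+\|Y^\top J_{k-a-t,\,k-b-t}\,Y\|^2,$$
*where $u\in\mathbb R^{N-T(z-t)}$ and $Y$ has $z-t$ columns.*

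(b) *Let $M$ be arbitrary. At a padded teacher with $R_0=(I_{k_0},0)$,*
$$K\asymp\|u\|^2+\|\Psi(B,Y)\|^2,\qquad \Psi(B,Y)=L_{C(Y)}(B)-(A^\top E_jA)_{j\le M}. \tag{4}$$
*Here $u\in\mathbb R^{N-MT(h)}$, $B\in\mathbb R^{k\times h}$, and $A$ consists of the first $k_0$ rows of $B$. Also $Y_j\in\mathbb R^{(k-k_0)\times h}$ and $C_j(Y)=\binom{H_j}{Y_j}$.*

**Theorem 5.2 (One output, every truth).** *Let $M=1$ and $\gamma=\max\{0,\ d-k-\min(a,b)\}$. At every point of $W_0$ the local threshold is*
$$\lambda=\frac N2+\frac{\gamma\,(|a-b|-\gamma-1)}4. \tag{5}$$
*If $a=b$ and $a<k\le d-a$, let*
$$S_C=\{\theta\in W_0:\operatorname{rank}X<k+a\},$$
*which is nonempty. In all other cases let $S_C=\varnothing$. The local multiplicity is $2$ on $S_C$ and $1$ elsewhere on $W_0$.*

For $k=1$ and $Q=0$, this gives $\lambda=(2d+1)/2$ and $S_C=W_0\cap\{R=D=0\}$, in agreement with Mehrabian and Mazloum (2026).

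**Theorem 5.3 (Several outputs).** *Let $M\ge2$. The following holds for every teacher of size $0$ and for Lebesgue-almost every teacher of size $k_0\ge1$. All padded teachers have the same local pair $(\lambda,m)$, and it dominates every local pair on $W_0$. The threshold is*
$$\lambda=\frac N2-\frac h4\max\{0,\ M(h+1)-2k\}. \tag{6}$$
*The multiplicity is $1$ unless $h\ge1$, $2k=M(h+1)$ and $k>k_0$. In that case*
$$m=\begin{cases}2,&M\ge3,\\ h+1,&M=2,\ k_0\le k-2,\\ \nu+1,&M=2,\ k_0=k-1,\end{cases} \tag{7}$$
*where $\nu$ is the number of distinct irreducible factors of $\det(Q_1-tQ_2)$ in $\mathbb R[t]$.*

In the last case $k_0=h$, and (3) gives $\det(Q_1-tQ_2)=\pm\det(H_1-tH_2)^2$. Hence each value $\lceil h/2\rceil\le\nu\le h$ occurs on a set of teachers of positive measure.

**Intuition.** The map $\Psi$ can be made small by shrinking all $kh$ entries of $B$, or by solving its $MT(h)$ equations at a generic point. The cheaper option determines $\lambda$, and a tie produces a logarithm. With two outputs, the cost is an affine function of the rank of $B$, so all $h+1$ ranks tie at once.

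**Theorem 5.4 (Global pairs).** *For every realizable truth, some local pair $(\lambda,m)$ dominates all the others. Let $S_\ast$ be the set where it is attained, and let $\varphi$ be admissible.*

(a) *The global pair equals $(\lambda,m)$ if and only if $\varphi$ is positive somewhere on $S_\ast$. Otherwise it is strictly dominated by $(\lambda,m)$.*

(b) *For $M=1$, the global threshold is always (5). The global multiplicity is $2$ if $\varphi$ is positive somewhere on $S_C$, and $1$ otherwise.*

(c) *For some $c>0$,*
$$I_\varphi(n):=\int e^{-nK}\varphi\,d\theta\sim c\,n^{-\lambda_\varphi}(\log n)^{m_\varphi-1}.$$

For $k\ge d$, the induced prior also has an explicit density. Let the entries of $s_0,s_1,\delta,R,D$ be independent centered Gaussians with variances $\tau_0^2,\tau_1^2,\tau_\delta^2,\tau_R^2,\tau_D^2$, respectively. Write $\phi(\cdot\,;C)$ for the centered Gaussian density with covariance $C$. Let $\sigma_1\ge\dots\ge\sigma_d$ and $v_1,\dots,v_d$ be the singular values and right singular vectors of $R$.

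**Proposition 5.5 (Pushforward density).** *If $k\ge d$, then $\Phi(\theta)$ has density*
$$\rho(p_0,p_1,P)=\mathbb E_R\prod_{j=1}^M\Big[\phi(p_{0j};\tau_0^2)\,\phi(p_{1j};\tau_1^2I+4\tau_\delta^2R^\top R)\prod_{i\le l}\phi(v_i^\top P_jv_l;c_{il})\Big], \tag{8}$$
*where $c_{ii}=4\tau_D^2\sigma_i^2$ and $c_{il}=\tau_D^2(\sigma_i^2+\sigma_l^2)$ for $i<l$. If $M=1$ and $k=d$, then for $0<\|P\|\le1$,*
$$\rho(p_0,p_1,P)=A_G(p_0,p_1)\log\frac1{\|P\|}+O(1),$$
*where $A_G$ is continuous and positive.*

The last result explains the exclusion of special teachers from Theorem 5.3.

**Proposition 5.6 (Special teachers).** *Let $F$ be a real polynomial map with $F(0)=0$ and pair $(\lambda_F,m_F)$ at the origin. Some routed model has a true parameter with local pair $(\lambda_F+c/2,m_F)$, for an explicit integer $c\ge0$.*

## 6 Bayesian Consequences

Let $Z_n$ be the marginal likelihood of the routed model, and let $p^\star$ be the true conditional density. Let $\mathrm{BF}_n$ be the Bayes factor of the routed model against full quadratic regression. The baseline uses the same $\Sigma$ and a prior density that is continuous and positive at $q$.

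**Theorem 6.1 (Evidence and Bayes factors).** *For every admissible prior,*
$$\log Z_n=\sum_{i=1}^n\log p^\star(y_i\mid x_i)-\lambda_\varphi\log n+(m_\varphi-1)\log\log n+O_p(1),$$
$$\log\mathrm{BF}_n=\Big(\frac N2-\lambda_\varphi\Big)\log n+(m_\varphi-1)\log\log n+O_p(1).$$

Table 1: Linear truth, Gaussian prior and $k\ge d$. In every row the two models represent the same functions.

| Outputs | Width | $\log\mathrm{BF}_n$, up to $O_p(1)$ |
|---|---|---|
| $M=1$ | $k=d$ | $\log\log n$ |
| $M=1$ | $k>d$ | $0$ |
| $M\ge2$ | $2k<M(d+1)$ | $\frac d4\big(M(d+1)-2k\big)\log n$ |
| $M=2$ | $k=d+1$ | $d\log\log n$ |
| $M\ge3$ | $2k=M(d+1)$ | $\log\log n$ |
| $M\ge2$ | $2k>M(d+1)$ | $0$ |

**Interpretation.** The two-branch result is the case $d=1$ of the first row. Adding a branch removes the advantage. Adding an output instead raises it to $\frac12\log n$. For $M=1$ and $k\ge d$, every nonlinear truth gives $\log\mathrm{BF}_n=O_p(1)$.

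**Model selection.** A smaller function class can carry a larger penalty. Take $M=1$, $d=4$, $k=3$ and $Q=\operatorname{diag}(1,1,1,0)$. The routed class contains the truth and is a proper subset of the quadratics. Nevertheless (5) gives $\log\mathrm{BF}_n=-\frac14\log n+O_p(1)$.

## 7 Discussion, Limitations, and Conclusion

Affine routing is exactly solvable at every width. With one output, its complexity depends on the truth only through the inertia of $Q$. With several outputs, the generic threshold depends on the teacher only through its size, although the multiplicity can also depend on the real roots of a matrix pencil.

**Scope and limitations.** The proofs use the fact that the output is a polynomial, so they do not apply to softmax gates. The pointwise expansion in Proposition 5.5 is proved only for $M=1$ and $k=d$. We do not identify the $O_p(1)$ terms in Theorem 6.1.

## References

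M. Aoyagi and S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 18:924–933, 2005.

N. Bariletto, H. Nguyen, N. Ho, and A. Rinaldo. On Bayesian softmax-gated mixture-of-experts models. arXiv:2604.20551, 2026.

I. N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. *Functional Analysis and Its Applications*, 6:273–285, 1972.

B. Cullen, S. Estan-Ruiz, R. Danait, and J. Li. A basin-selection perspective on grokking via singular learning theory. arXiv:2603.01192, 2026.

O. Debarre and L. Manivel. Sur la variété des espaces linéaires contenus dans une intersection complète. *Mathematische Annalen*, 312:549–574, 1998.

M. Drton and M. Plummer. A Bayesian information criterion for singular models. *Journal of the Royal Statistical Society B*, 79:323–380, 2017.

G. Graziani. A note on the learning coefficient of exceptional singularities. arXiv:2611.25863, 2026.

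R. A. Jacobs, M. I. Jordan, S. J. Nowlan, and G. E. Hinton. Adaptive mixtures of local experts. *Neural Computation*, 3:79–87, 1991.

M. Kashiwara. B-functions and holonomic systems. *Inventiones Mathematicae*, 38:33–53, 1976.

F. Király and P. Larsen. Fano schemes of generic intersections and machine learning. arXiv:1301.3078, 2013.

S. Lin. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. *Journal of Algebraic Statistics*, 8:22–55, 2017.

A. Mehrabian and M. Mazloum. Routing changes the prior, not the function class: Exact Bayesian complexity of a two-branch regressor. In *Advances in Neural Information Processing Systems*, 2026.

Z. Treisman. Arcs, varieties of complexes, and the learning coefficient of reduced-rank regression. arXiv:2612.21638, 2026.

S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

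**Appendix roadmap.** Appendix A fixes conventions, and Appendix B derives the fiber geometry and the normal forms. Appendices C and D treat one output and several outputs. Appendix E handles priors and the induced density. Appendix F proves the evidence asymptotics.

## A Notation and Reductions

Norms are Euclidean or Frobenius. Constants in $\lesssim$ and $\asymp$ do not depend on the small parameter. Transposes never include complex conjugation. The inertia of a form lists its numbers of positive, negative and zero eigenvalues.

**Lemma A.1 (Removing regular directions).** *Let $F=(F_1,F_2)$ be analytic and vanish at a point where $F_1$ is a submersion to $\mathbb R^c$. In local coordinates $(u,y)$ with $u=F_1$,*
$$\|F\|\asymp\|u\|+\|F_2(0,y)\|.$$
*Hence $F$ has order $(c+\kappa,m)$, where $(\kappa,m)$ is the order of $F_2$ on $\{F_1=0\}$.*

*Proof.* Locally, $\|F_2(u,y)-F_2(0,y)\|\lesssim\|u\|$. □

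Replacing $s_{1j}$ by $p_{1j}$ is a polynomial change of coordinates. The affine coefficients therefore supply $M(d+1)$ regular directions, and it remains to study $P(R,D)-Q$. For invertible $\Gamma$, its local orders are unchanged by the congruence
$$(R,D_j,Q_j)\mapsto(R\Gamma,\ D_j\Gamma,\ \Gamma^\top Q_j\Gamma). \tag{9}$$

## B Fiber Geometry and Local Normal Forms

*Proof of Proposition 3.2.* Every $P_j$ vanishes on $\ker R$. Conversely, a tuple vanishing on a subspace of codimension $k_0\le k$ has the form (3) after a congruence. It is realized by $R_0=(I,0)$ and $D_{0j}=(E_j/2,H_j)$, padded with zero rows. The affine coefficients are free. Finally, a definite form vanishes only on the zero subspace, so surjectivity requires $k\ge d$. □

We use the following linear algebra. Suppose a subspace $U$ has inertia $(a,b,t)$ inside a nondegenerate space of signature $(\alpha,\beta)$. Then
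$$U^\perp\text{ has inertia }(\alpha-a-t,\ \beta-b-t,\ t). \tag{10}$$
To see this, split off a maximal nondegenerate subspace of $U$, and pair the radical of $U$ with a dual isotropic subspace to form $t$ hyperbolic planes.

*Proof of Proposition 4.1.* If $X^\top JX=Q$, the column space of $X$ has inertia $(a,b,t)$, where $a+b+t=\operatorname{rank}X\le d$. By (10), $t\le\min(k-a,k-b)$.

Conversely, use (9) to take $Q=\operatorname{diag}(J_{a,b},0)$. Choose $a+b$ columns with Gram matrix $J_{a,b}$. Their orthogonal complement has signature $(k-a,k-b)$, so it contains a totally isotropic subspace of dimension $t$. Append a basis of this subspace and then $z-t$ zero columns. □

*Proof of Theorem 5.1.* **Part (a).** We argue for any nondegenerate $J$ of signature $(\alpha,\beta)$, since Appendix C needs this generality. Let $X^\ast$ have Gram matrix $Q$ and rank $r=a+b+t$. After a congruence, $X^\ast=(X_1^\ast,0)$, where $X_1^\ast$ has $r$ independent columns.

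Write $X=(X_1,X_2)$. Since $X_1^{\ast\top}J$ has full row rank, the map $(X_1^\top JX_1,\ X_1^\top JX_2)$ is a submersion at $X^\ast$. Its target has dimension $T(d)-T(z-t)$.

On its level set, $X_1$ ranges over a manifold. The columns of $X_2$ range freely over $U^\perp$, where $U$ is the column space of $X_1$. The inertia of $U^\perp$ is the constant (10). Choose an analytic frame for its radical, and apply Gram–Schmidt to an analytic complement. This gives a basis of $U^\perp$, analytic in $X_1$, in which the form is $\operatorname{diag}(J_{\alpha-a-t,\beta-b-t},0)$.

The remaining block $X_2^\top JX_2$ is therefore $Y^\top J_{\alpha-a-t,\beta-b-t}Y$, where $Y$ collects the coordinates of $X_2$ outside the radical. Apply Lemma A.1.

**Part (b).** Let $R_1$ consist of the first $k_0$ columns of $R$. The matrix $\Theta=\big(R_1,\binom0I\big)$ is invertible near the padded teacher. Replacing $(R,D_j)$ by $(\Theta^{-1}R,\Theta^\top D_j)$ preserves $P$. We may thus keep $R_1$ as an unused coordinate and assume
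$$R=\begin{pmatrix}I&A\\0&B'\end{pmatrix},\qquad D_j=\begin{pmatrix}F_j&U_j\\F_j'&U_j'\end{pmatrix}.$$
The two upper blocks of $P_j$ are $F_j+F_j^\top$ and $U_j+F_j^\top A+F_j'^\top B'$. Over all $j$, they form a submersion to a space of dimension $M(T(d)-T(h))$.

Set them equal to $E_j$ and $H_j$, and eliminate $U_j$. With $Y_j=U_j'-F_j'A$, the lower right block becomes
$$A^\top H_j+H_j^\top A-A^\top E_jA+B'^\top Y_j+Y_j^\top B'.$$
This is the $j$th component of $\Psi$, with $B=\binom A{B'}$. Apply Lemma A.1. □

*Proof of Proposition 5.6.* We use the standard reduction to quadrics. For each monomial $\mu$ of degree between $2$ and $\deg F$, choose a factorization $\mu=\mu'x_i$. Introduce a variable $u_\mu$ and the equation $u_\mu-u_{\mu'}x_i=0$, where $u_{x_l}$ means $x_l$. These equations form a submersion whose zero set is a graph over $x$. On that graph, $F$ agrees with a linear map of $(x,u)$.

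By Lemma A.1, we may therefore assume $\deg F\le2$, at the cost of adding the number of new variables to $\kappa$. Write $F_j(A)=2H_j^\top A-A^\top E_jA$ for $A\in\mathbb R^k$. For the teacher (3) with $k_0=k$ and $h=1$, formula (4) gives $\Psi=F$. □

## C RLCT for One Output

For integers $\alpha,\beta,z\ge0$, put $s=\min(\alpha,\beta,z)$ and
$$\kappa(\alpha,\beta,z)=T(s)+\tfrac12(\alpha+\beta)(z-s).$$
Since $T(u)-T(u-t)=tu-t(t-1)/2$, we have
$$T(z)-T(z-t)+\kappa(\alpha-t,\beta-t,z-t)=\kappa(\alpha,\beta,z)\qquad(0\le t\le s). \tag{11}$$

**Proposition C.1 (Indefinite Gram map).** *On $\mathbb R^{(\alpha+\beta)\times z}$, the map $Y\mapsto Y^\top J_{\alpha,\beta}Y$ has order $(\kappa(\alpha,\beta,z),m)$ at the origin. Here $m=2$ if $1\le\alpha=\beta\le z$, and $m=1$ otherwise.*

*Proof.* We use induction on $s$, and write $\kappa=\kappa(\alpha,\beta,z)$. If $s=0$, either the domain is a point or the form is definite. In the second case $\|Y^\top J_{\alpha,\beta}Y\|\asymp\|Y\|^2$. The claim follows in both cases.

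Let $s\ge1$. The nonzero zeros of the map have ranks $t=1,\dots,s$. At a zero of rank $t$, the proof of Theorem 5.1(a) gives $T(z)-T(z-t)$ regular directions and the Gram map with parameters $(\alpha-t,\beta-t,z-t)$. By induction and (11), the exponent there is $\kappa$. The largest multiplicity $m'$ at these points is $2$ if $2\le\alpha=\beta\le z$, and $1$ otherwise.

Let $w(\varepsilon)$ be the volume of the sublevel set inside the shell $\frac12\le\|Y\|\le1$. By compactness, $w(\varepsilon)\asymp\varepsilon^\kappa(\log(1/\varepsilon))^{m'-1}$ for $\varepsilon\le\frac12$. By homogeneity, the volume inside the unit ball is
$$\sum_{j\ge0}2^{-j(\alpha+\beta)z}\,w(4^j\varepsilon).$$
Put
$$\Delta=\tfrac12(\alpha+\beta)z-\kappa=\tfrac12s(\alpha+\beta-s-1)\ge0.$$
A term with $4^j\varepsilon\le\frac12$ is comparable to
$$\varepsilon^\kappa\,4^{-j\Delta}\Big(\log\frac1{4^j\varepsilon}\Big)^{m'-1}.$$
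The other terms sum to $O(\varepsilon^{\kappa+\Delta})$.

If $\Delta>0$, the order is therefore $(\kappa,m')$. Since $\alpha+\beta\ge2s$, the equality $\Delta=0$ holds exactly when $\alpha=\beta=1$. In that case $m'=1$, and there are $\asymp\log(1/\varepsilon)$ comparable terms. The order is then $(\kappa,2)$. □

*Proof of Theorem 5.2.* Combine Theorem 5.1(a), Proposition C.1 and (11). For every $t$,
$$2\lambda=N-T(z)+\kappa(k-a,k-b,z).$$
Put $w=k-\max(a,b)$, so that $\gamma=\max(0,z-w)$. If $\gamma=0$, then $\kappa(k-a,k-b,z)=T(z)$. Otherwise
$$2\lambda-N=T(w)-T(w+\gamma)+\tfrac12(2w+|a-b|)\gamma=\tfrac12\gamma(|a-b|-\gamma-1).$$
This proves (5).

The multiplicity is $2$ exactly when $a=b$ and $1\le k-a-t\le z-t$. Given $a=b$, these inequalities say that $\operatorname{rank}X<k+a$ and $k\le d-a$. By Proposition 4.1, such a rank occurs exactly when $a<k$. □

## D RLCT for Several Outputs

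Throughout this appendix $M\ge2$. Let $\mathcal V$ be the linear space of tuples (3), which has dimension $M(T(d)-T(h))$.

For almost every $R_0$, its first $k_0$ columns are independent. A congruence (9) depending analytically on $R_0$ then makes $R_0=(I,0)$. For each such $R_0$, the resulting map $D_0\mapsto Q\in\mathcal V$ is linear and onto. By Fubini's theorem, a statement valid for almost every $Q\in\mathcal V$ is valid for almost every teacher. If $k_0=0$, then $\mathcal V=\{0\}$ and nothing is excluded.

Put $\kappa_0=\min\{kh,MT(h)\}$. Formula (6) states that $2\lambda=N-MT(h)+\kappa_0$.

Call the sizes *critical* if $h\ge1$ and $2k=M(h+1)$. Let $m_0=1$ for noncritical sizes. For critical sizes, let $m_0=2$ if $M\ge3$, and $m_0=h+1$ if $M=2$.

### D.1 Upper Bounds by Averaging over the Teacher

**Lemma D.1.** *On any bounded set of pairs $(B,C)$,*
$$\operatorname{vol}\{\|L_C(B)\|\le\varepsilon\}\lesssim\varepsilon^{\kappa_0}\big(\log(1/\varepsilon)\big)^{m_0-1}.$$

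*Proof.* The case $h=0$ is trivial. By scaling we may assume $\|B\|\le1$. Let $r=\min(k,h)$. Under Lebesgue measure, the singular values $\sigma_1\ge\dots\ge\sigma_r$ of $B$ have density proportional to
$$\prod_i\sigma_i^{|k-h|}\prod_{i<l}(\sigma_i^2-\sigma_l^2)\le\prod_i\sigma_i^{k+h-2i}. \tag{12}$$

Express each $C_j$ in the singular bases of $B$. For $i\le r$ and $l\ge i$, the $(i,l)$ entry of $B^\top C_j+C_j^\top B$ is $\sigma_iC_{j,il}+\sigma_lC_{j,li}$. The second term is absent when $l>r$. Once the entries below the diagonal are fixed, each such $C_{j,il}$ lies in an interval of length at most $2\varepsilon/\sigma_i$.

Put $\alpha_i=k+h-2i+1>0$, $\beta_i=M(h-i+1)$, $x_i=\log(1/\sigma_i)$ and $\Lambda=\log(1/\varepsilon)$. The volume is at most a constant times
$$\int_{0\le x_1\le\dots\le x_r}\exp\Big(-\sum_i\alpha_ix_i-\sum_i\beta_i\max\{0,\Lambda-x_i\}\Big)\,dx.$$

Consider the region where exactly $j$ of the $x_i$ are at most $\Lambda$. Integrating out the other variables gives a factor $O(\exp(-\Lambda\sum_{i>j}\alpha_i))$. Let $y_0,\dots,y_j$ be the successive gaps between $0,x_1,\dots,x_j,\Lambda$. They sum to $\Lambda$, and the total exponent is
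$$-\sum_{s=0}^j g(s)y_s,\qquad g(s)=\sum_{i\le s}\beta_i+\sum_{i>s}\alpha_i.$$
The integral over this simplex is $O(\varepsilon^{\min g}\Lambda^{\ell-1})$, where $\ell$ is the number of minimizers of $g$ on $\{0,\dots,r\}$.

Now $g(0)=kh$, and
$$g(s)-g(s-1)=(M-2)(h-s+1)+h+1-k.$$
If $k\le h$, then $g$ is strictly increasing and $kh<MT(h)$. If $k>h$, then $r=h$ and $g(h)=MT(h)$. In this case $g$ is affine for $M=2$ and has strictly decreasing increments for $M\ge3$. Thus $\min g=\kappa_0$ and $\ell=m_0$ in every case. □

**Proposition D.2.** *For almost every $Q\in\mathcal V$, the order $(N-MT(h)+\kappa_0,\ m_0)$ dominates every local order on $W_0$.*

*Proof.* Let $\Omega$ be a closed ball in $(R,D)$-space, and put
$$V(Q,\varepsilon)=\operatorname{vol}\{(R,D)\in\Omega:\|P-Q\|\le\varepsilon\}.$$
The lower right blocks of $P$ form $L_C(B)$, where $B$ and $C_j$ are the last $h$ columns of $R$ and $D_j$. Integrating over $Q$ first and using Lemma D.1 gives
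$$\int_{\mathcal V}V(Q,\varepsilon)\,dQ\lesssim\varepsilon^{\dim\mathcal V+\kappa_0}\big(\log(1/\varepsilon)\big)^{m_0-1}.$$

By Fatou's lemma, for almost every $Q$ the ratio of $V(Q,\varepsilon)$ to the right side has finite lower limit along $\varepsilon=2^{-i}$. This holds simultaneously for a countable exhaustion by balls. By (2), a local order violating the claim would make the ratio tend to infinity for one of these balls. □

### D.2 Lower Bounds at a Padded Teacher

By (4), it suffices to bound from below the volume of $\{\|\Psi\|\lesssim\varepsilon\}$ in an arbitrarily small neighborhood of the origin.

**Step 1: $kh<MT(h)$ or $h=0$.** The region $\|B\|\le\varepsilon$ gives volume $\gtrsim\varepsilon^{kh}=\varepsilon^{\kappa_0}$.

**Step 2: $kh\ge MT(h)$ and $h\ge1$.** The adjoint of $L_C$ sends a tuple $S$ of symmetric matrices to $2\sum_jC_jS_j$. We show that it is injective for almost every $C$.

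For $1\le u\le h$, consider the tuples $S$ whose common kernel has dimension $h-u$. They form a semialgebraic cone of dimension at most $u(h-u)+MT(u)$. For each such $S$, the equation $\sum_jC_jS_j=0$ imposes $ku$ independent linear conditions on $C$. Since $M\ge2$,
$$u(h-u)+MT(u)\le\tfrac12uM(h+1)\le ku.$$
Multiples of $S$ impose the same conditions, which lowers the dimension count by one. So the tuples $C$ admitting a nonzero solution form a semialgebraic set of positive codimension.

Consequently, for almost every $H$ there are arbitrarily small $Y$ for which $L_{C(Y)}$ is onto. At $(0,Y)$, the map $\Psi$ vanishes and is a submersion. The volume is therefore $\gtrsim\varepsilon^{MT(h)}$.

**Step 3: duality at critical sizes.** In the remaining steps the sizes are critical and $k>k_0$. Restrict $Y$ to a fixed small box around $0$. Put $\eta=\sqrt\varepsilon$ and $B=\eta\tilde B$, with $\|\tilde B\|\le1$. The term $A^\top E_jA$ in (4) is then $O(\varepsilon)$. Hence $\|\Psi\|\lesssim\varepsilon$ whenever $\|L_{C(Y)}\tilde B\|\le2\eta$.

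The domain and target of $L_{C(Y)}$ both have dimension $kh$, and its adjoint has the same singular values. It follows that
$$\operatorname{vol}\{\|\Psi\|\lesssim\varepsilon\}\gtrsim\eta^{kh}\,W(\eta),$$
where
$$W(\eta)=\operatorname{vol}\Big\{(S,Y):\|S\|\le1,\ \Big\|\sum_jC_j(Y)S_j\Big\|\le\eta\Big\}.$$
A bound $W(\eta)\gtrsim\eta^{kh}(\log(1/\eta))^{l}$ therefore shows that the order of $\Psi$ dominates $(\kappa_0,l+1)$.

**Step 4: one logarithm.** Put $r=(k-k_0)h\ge1$. The kernel of $S\mapsto\sum_jH_jS_j$ contains a subspace $\mathcal S$ of dimension $r$. Write $S=S'+S''$, with $S'\in\mathcal S$ and $S''\perp\mathcal S$. Require $\eta\le\|S'\|\le\frac12$ and $\|S''\|\le c\eta$, for a small constant $c$.

The linear map $Y\mapsto\sum_jY_jS_j'$ has rank at most $r$ and norm $O(\|S'\|)$. Its values have norm at most $c\eta$ on a set of volume $\gtrsim(\eta/\|S'\|)^r$. Therefore
$$W(\eta)\gtrsim\eta^{k_0h}\int_{\eta\le\|S'\|\le1/2}\Big(\frac{\eta}{\|S'\|}\Big)^r dS'\asymp\eta^{kh}\log\frac1\eta.$$

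**Step 5: two outputs.** Now $M=2$ and $k=h+1$. Let $\hat C_j$ consist of the first $h$ rows of $C_j(Y)$, and let $y_j$ be its last row. Call the pencil $\hat C_1-t\hat C_2$ *simple* if its determinant has $h$ distinct complex roots $t_1,\dots,t_h$.

Fix a simple pencil, and let $\hat\nu$ be the number of real irreducible factors of its determinant. Choose null vectors $w_i$ of $\hat C_1-t_i\hat C_2$ compatibly with complex conjugation. They form a basis of $\mathbb C^h$. The pairs
$$S'=\sum_is_i\,(w_iw_i^\top,\ -t_iw_iw_i^\top),$$
with coefficients $s_i$ compatible with conjugation, form a real subspace of dimension $h$. They satisfy
$$\hat C_1S_1'+\hat C_2S_2'=0,\qquad y_1S_1'+y_2S_2'=\sum_is_i\ell_iw_i^\top,\qquad \ell_i=(y_1-t_iy_2)w_i.$$

The linear map $(y_1,y_2)\mapsto(\ell_i)$ is onto the space of vectors compatible with conjugation. The condition $|s_i\ell_i|\le c\eta$ has volume $\asymp\eta\log(1/\eta)$ for a real root. It has volume $\asymp\eta^2\log(1/\eta)$ for a conjugate pair. Allow perturbations of size $c\eta$ in the other $h^2$ directions of $S$. The volume in the variables $(S,y_1,y_2)$ is then
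$$\gtrsim\eta^{kh}\big(\log(1/\eta)\big)^{\hat\nu}. \tag{13}$$

If $k_0=h$, then $\hat C_j=H_j$, and this pencil is simple for almost every $Q$. So (13) bounds $W(\eta)$ with $\hat\nu=\nu$.

Suppose $k_0<h$. For almost every choice of the first $h-1$ rows, the maximal minors of the resulting $(h-1)\times h$ pencil form a basis of the polynomials of degree less than $h$. Indeed, this condition is the nonvanishing of a polynomial. It holds for the bidiagonal pencil with entries $-t$ and $1$, whose minors are $\pm1,\pm t,\dots,\pm t^{h-1}$.

For almost every $H$, we can thus complete the first $h-1$ rows so that the condition holds. Expansion along row $h$ shows that the determinant can then be any polynomial of degree at most $h$. Choose one with $h$ distinct real roots. Scaling the added rows makes them small and leaves the roots unchanged.

Having $h$ distinct real roots is an open condition. Integrate (13) over an open set of such rows and apply Fatou's lemma. This gives $W(\eta)\gtrsim\eta^{kh}(\log(1/\eta))^h$.

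### D.3 Two Outputs and One Redundant Branch

**Proposition D.3.** *Let $M=2$, $k_0=h\ge1$ and $k=h+1$. For almost every $Q\in\mathcal V$, the order $(N,\nu+1)$ dominates every local order on $W_0$.*

*Proof.* Here $d=2h$ and $2k=d+2$. In this proof $\theta$ stands for $(R,D)$.

Fix $Q^\ast\in\mathcal V$ for which $H_1-tH_2$ is simple, with roots $t_i$ and null vectors $w_i$. Let $\mathcal I$ index the real roots and one root from each conjugate pair, so that $|\mathcal I|=\nu$. Put $\mathbb F_i=\mathbb R$ for real roots and $\mathbb F_i=\mathbb C$ otherwise.

**Step 1: critical values.** For a pair $P$ near $Q^\ast$, consider
$$g_P(t,v)=v^\top(P_1-tP_2)v.$$
Here $t\in\mathbb F_i$ and $v=(x,w)\in\mathbb F_i^h\times\mathbb F_i^h$. We restrict $w$ to an affine hyperplane that contains $w_i$ and misses $0$. This leaves $d$ variables, which we denote by $\xi$. At $P=Q^\ast$,
$$g_P=x^\top(E_1-tE_2)x+2x^\top(H_1-tH_2)w.$$
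The point $t=t_i$, $x=0$, $w=w_i$ is critical. Its Hessian is
$$2\begin{pmatrix}E_1-t_iE_2&\mathcal N\\ \mathcal N^\top&0\end{pmatrix},\qquad \mathcal N(\dot t,\dot w)=(H_1-t_iH_2)\dot w-\dot t\,H_2w_i.$$
The map $\mathcal N$ is invertible because $t_i$ is a simple eigenvalue of $H_2^{-1}H_1$. So the Hessian is invertible.

For $P$ near $Q^\ast$, there is therefore a unique nearby critical point $\xi_i(P)=(t_i(P),v_i(P))$. It is nondegenerate and analytic in $P$. Let $\chi_i(P)\in\mathbb F_i$ be the critical value, and let $\chi=(\chi_i)_{i\in\mathcal I}$. The vectors $v_i(P)$, together with the conjugates of the nonreal ones, remain linearly independent.

**Step 2: a volume bound.** Let $P(\theta^\circ)$ be near $Q^\ast$, with $\chi(P(\theta^\circ))=0$. We claim that in a neighborhood of $\theta^\circ$,
$$\operatorname{vol}\{\|\chi\circ P\|\le\varepsilon\}\lesssim\varepsilon^h\big(\log(1/\varepsilon)\big)^\nu. \tag{14}$$
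Put
$$\mathcal X(\theta,\xi)=\big(Rv,\ (D_1-tD_2)v\big)\in\mathbb F_i^{d+2},$$
so that $g_{P(\theta)}=\mathcal X^\top J\mathcal X$. Let $\mathcal X_i(\theta)=\mathcal X(\theta,\xi_i(P(\theta)))$. Let $\partial_i$ be the derivative of $\mathcal X$ in $\theta$, with $\xi$ fixed at $\xi_i(P(\theta^\circ))$. By the independence of the $v_i$, the real linear map $(\partial_i)_{i\in\mathcal I}$ is onto $\prod_{i\in\mathcal I}\mathbb F_i^{d+2}$.

If $\mathcal X_i(\theta^\circ)\ne0$, criticality in $\xi$ gives $d(\chi_i\circ P)=2\mathcal X_i^\top J\partial_i$ at $\theta^\circ$. This is a nonzero $\mathbb F_i$-linear functional of $\partial_i$.

If $\mathcal X_i(\theta^\circ)=0$, the Hessian in $\xi$ equals $2\mathcal X_\xi^\top J\mathcal X_\xi$. The columns of the derivative $\mathcal X_\xi$ therefore span a nondegenerate subspace of dimension $d$, and this persists near $\theta^\circ$. Criticality says that $\mathcal X_i(\theta)$ lies in the $J$-orthogonal complement of that subspace, which is a nondegenerate plane.

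Choose an analytic orthogonal basis of this plane with squared lengths $\pm1$. Let $(a_i,b_i)$ be the coordinates of $\mathcal X_i$ in that basis. Then
$$\chi_i\circ P=\pm a_i^2\pm b_i^2.$$
Since $\mathcal X_i(\theta^\circ)=0$, the differential of $(a_i,b_i)$ at $\theta^\circ$ is the $J$-orthogonal projection of $\partial_i$ onto the plane.

It follows that the functions $\chi_i\circ P$ of the first kind and the pairs $(a_i,b_i)$ of the second kind jointly extend to real analytic coordinates. Each index $i$ then contributes volume $O(\varepsilon^{\dim_{\mathbb R}\mathbb F_i}\log(1/\varepsilon))$. This proves (14).

**Step 3: averaging.** For $A\in\mathbb R^{h\times h}$, put $\Gamma_A=\begin{pmatrix}I&A\\0&I\end{pmatrix}$. Consider the map
$$(A,Q)\mapsto(\Gamma_A^\top Q_j\Gamma_A)_{j=1,2}$$
on $\mathbb R^{h\times h}\times\mathcal V$. We check that it is an immersion at $(0,Q^\ast)$.

The lower right blocks of its differential are $A^\top H_j+H_j^\top A$. Suppose both vanish, and set $c_{li}=(Aw_l)^\top H_2w_i$ for $1\le i,l\le h$. Then
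$$c_{li}+c_{il}=0,\qquad t_ic_{li}+t_lc_{il}=0.$$
The roots are distinct, so all $c_{li}$ vanish. Hence $A=0$, and the differential is injective.

The local image is thus a manifold $\mathcal Z$ of dimension $h^2+\dim\mathcal V=2T(d)-h$. Each $P\in\mathcal Z$ has a point $(t,v)$ near $(t_i,(0,w_i))$ with
$$(P_1-tP_2)v=0,\qquad v^\top P_2v=0.$$
It is obtained from the nearby root and null vector of the pencil $H_1-tH_2$ of $Q$, by applying $\Gamma_A^{-1}$. After rescaling $v$, this point is $\xi_i(P)$. Thus $\chi=0$ on $\mathcal Z$.

Let $\mathcal Z'$ be a small compact neighborhood of $Q^\ast$ in $\mathcal Z$. Take $\Omega$ and $V$ as in Proposition D.2. Cover $\Omega\cap P^{-1}(\mathcal Z')$ by finitely many neighborhoods from Step 2. For small $\varepsilon$, they also cover the set
$$\{\theta\in\Omega:\operatorname{dist}(P(\theta),\mathcal Z')\le\varepsilon\},$$
on which $\|\chi\circ P\|\lesssim\varepsilon$. By Fubini's theorem and (14),
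$$\int_{\mathcal Z'}V(Q,\varepsilon)\,dQ\lesssim\varepsilon^{2T(d)-h}\cdot\varepsilon^h\big(\log(1/\varepsilon)\big)^\nu.$$

The Fatou argument of Proposition D.2 proves the claim at almost every point of $\mathcal Z'$. By (9) and Fubini's theorem, it holds for almost every $Q\in\mathcal V$ near $Q^\ast$. The number $\nu$ is constant near $Q^\ast$, and countably many such neighborhoods cover almost all of $\mathcal V$. □

*Proof of Theorem 5.3.* For noncritical sizes, Steps 1 and 2 of Appendix D.2 match Proposition D.2.

For critical sizes with $k>k_0$, there are three cases.

- If $M\ge3$, Step 4 matches Proposition D.2.
- If $M=2$ and $k_0\le k-2$, Step 5 matches Proposition D.2.
- If $M=2$ and $k_0=k-1$, Step 5 matches Proposition D.3.

It remains to treat critical sizes with $k=k_0$. The teacher's coefficient map is then $P$ itself. By Step 2 and the proof of Theorem 5.1(b), $P$ is a submersion at some point. Since $P$ is polynomial, it is a submersion almost everywhere, so preimages of null sets are null. Its critical values form a null set by Sard's theorem. For almost every teacher, $Q$ is therefore a regular value, and every local pair is $(N/2,1)$. □

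## E Global Priors and Fiber Integration

We use the following theorem of Bernstein (1972) and Kashiwara (1976). For a nonconstant polynomial $K$, there is an identity
$$\mathcal D(s)K^{s+1}=\mathsf b(s)K^s.$$
Here $\mathcal D(s)$ is a differential operator in $\theta$ with coefficients polynomial in $(\theta,s)$, and $\mathsf b$ is a nonzero polynomial whose roots are negative rationals.

*Proof of Theorem 5.4.* **Continuation.** For a Schwartz function $\psi$ and large $\Re s$, integration by parts gives
$$\mathsf b(s)\zeta_\psi(s)=\zeta_{\mathcal D(s)^\ast\psi}(s+1).$$
Iterating this identity continues $\zeta_\psi$ meromorphically, with three properties.

- Its poles lie in a fixed discrete set of negative reals and have order at most $\deg\mathsf b$.
- Each Laurent coefficient is a tempered distribution in $\psi$.
- It grows at most polynomially as $|\Im s|\to\infty$ in vertical strips.

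**Part (c).** By Landau's theorem, the abscissa of convergence of the Laplace transform of a positive measure is a singular point. Hence the integral $\zeta_\varphi(s)$ converges for $\Re s>-\lambda_\varphi$. Mellin inversion gives
$$I_\varphi(n)=\frac1{2\pi i}\int_{\Re s=c}\Gamma(s)\,\zeta_\varphi(-s)\,n^{-s}\,ds,\qquad 0<c<\lambda_\varphi.$$
The gamma function decays exponentially on vertical lines, so we may shift the contour past $s=\lambda_\varphi$. The residue there gives (c).

**Part (a).** By (2) and (c), a small bump function centered at a point of $W_0$ has the local pair as its global pair. So the local thresholds lie in a fixed discrete set, and the multiplicities are bounded. A dominant pair $(\lambda,m)$ therefore exists. By (2), the pair at any point dominates those at nearby points, so $S_\ast$ is closed.

For $\psi\in C_c^\infty$, a finite cover and (2) give
$$\int K^s|\psi|\,d\theta=O\big((s+\lambda)^{-m}\big)\qquad(s\downarrow-\lambda).$$
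The bound improves to $o((s+\lambda)^{-m})$ if the support of $\psi$ misses $S_\ast$.

Thus the polar coefficients to the right of $-\lambda$ vanish on $C_c^\infty$, as do those of order greater than $m$ at $-\lambda$. They are tempered distributions, so by density they vanish on all Schwartz functions.

The coefficient of order $m$ is
$$\psi\mapsto\lim_{s\downarrow-\lambda}(s+\lambda)^m\zeta_\psi(s).$$
This is a nonnegative distribution, hence a measure $\mu$. It vanishes off $S_\ast$, and it is positive on every bump function centered in $S_\ast$. Its support is therefore $S_\ast$.

Using increasing cutoffs, we see that its value at $\varphi$ is $\int\varphi\,d\mu$. This is positive exactly when $\varphi$ is positive somewhere on $S_\ast$.

**Part (b).** Every point of $W_0$ has the threshold (5), and $\varphi$ is positive near one of them. Hence $\lambda_\varphi\le\lambda$, and (a) gives equality. The multiplicity follows from (a) and Theorem 5.2. □

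*Proof of Proposition 5.5.* Almost surely $R$ has rank $d$. Given $R$, the blocks $p_{0j},p_{1j},P_j$ are independent Gaussians. In the singular bases of $R$, the entries of $P_j$ are $\sigma_iD_{j,il}+\sigma_lD_{j,li}$. For $i\le l$ these are independent, with variances $c_{il}$. Orthogonal conjugation preserves Lebesgue measure on symmetric matrices, so (8) follows.

Now let $M=1$ and $k=d$. The case $d=1$ is Theorem 5.3(c) of Mehrabian and Mazloum (2026), so assume $d\ge2$. As in their proof, we isolate a one-dimensional logarithmic integral.

Write $O=(v_1,\dots,v_d)$, which is Haar distributed, and put $P_{il}=v_i^\top Pv_l$. The singular-value density in (12) gives
$$\rho=\int\omega\,\exp\Big(-\sum_{i\le l}\frac{P_{il}^2}{2c_{il}}\Big)\frac{d\sigma\,dO}{\sigma_d},$$
where
$$\omega=C\,\pi_R(p_0,p_1)\,e^{-\|\sigma\|^2/(2\tau_R^2)}\prod_{i<l<d}\frac{\sigma_i^2-\sigma_l^2}{\sqrt{\sigma_i^2+\sigma_l^2}}\ \prod_{i<d}\frac{\sigma_i^2-\sigma_d^2}{\sigma_i\sqrt{\sigma_i^2+\sigma_d^2}}.$$
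Here $\pi_R$ is the conditional density of $(p_0,p_1)$. It is positive, bounded, and uniformly Lipschitz in $\sigma_d^2$.

Let $\omega_0$ be the value of $\omega$ at $\sigma_d=0$, and put $\sigma'=(\sigma_1,\dots,\sigma_{d-1})$. For some $c>0$,
$$\omega_0\lesssim e^{-c\|\sigma'\|^2},\qquad|\omega-\omega_0|\lesssim(\sigma_d/\sigma_{d-1})^2e^{-c\|\sigma'\|^2}.$$
Replacing $\omega$ by $\omega_0$ therefore changes $\rho$ by $O(1)$.

Write $\log_+=\max(0,\log)$. Keeping only the $(d,d)$ term in the exponent, the integral over $\sigma_d$ is
$$\mathcal J=\int_0^{\sigma_{d-1}}e^{-P_{dd}^2/(8\tau_D^2\sigma_d^2)}\frac{d\sigma_d}{\sigma_d}=\log_+\frac{\sigma_{d-1}}{|P_{dd}|}+O(1).$$

The Haar average of $\big|\log(|P_{dd}|/\|P\|)\big|$ is bounded uniformly in $P\ne0$. To see this, diagonalize $P$ and write $v_d=g/\|g\|$, with $g$ standard Gaussian. Condition on all coordinates except one belonging to an eigenvalue of largest modulus. This gives $\Pr(|g^\top Pg|\le\eta\|P\|)\lesssim\sqrt\eta$, which implies the bound.

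Hence $\mathcal J=\log_+(\sigma_{d-1}/\|P\|)$, up to an error bounded in $L^1(dO)$. The other terms in the exponent change the integral over $\sigma_d$ by at most a constant times $\min(1,\|P\|^2/\sigma_{d-1}^2)\,\mathcal J$. This quantity has bounded Haar average.

Finally, for $\|P\|\le1$, the difference between $\log_+(\sigma_{d-1}/\|P\|)$ and $\log(1/\|P\|)$ is at most $|\log\sigma_{d-1}|$ in absolute value. This is integrable against $\omega_0$. The expansion follows with $A_G=\int\omega_0\,d\sigma'\,dO>0$, which is continuous by dominated convergence. □

## F Evidence and Bayes Factors

*Proof of Theorem 6.1.* Put $\Delta=\Phi(\theta)-q$. The log likelihood ratio against the truth is exactly
$$\sqrt n\,\xi_n^\top\Delta-\tfrac n2\Delta^\top G_n\Delta.$$
Here the empirical Gram matrix $G_n$ converges to $G$ almost surely. The normalized score $\xi_n$ has mean zero and covariance $G$, so $\xi_n=O_p(1)$.

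With probability tending to one, $\frac12G\preceq G_n\preceq2G$. Also, for a constant $C$ and all $\theta$,
$$|\sqrt n\,\xi_n^\top\Delta|\le\tfrac14nK+C\|\xi_n\|^2.$$
On that event,
$$e^{-C\|\xi_n\|^2}I_\varphi(9n/4)\le\frac{Z_n}{\prod_ip^\star(y_i\mid x_i)}\le e^{C\|\xi_n\|^2}I_\varphi(n/4).$$
Theorem 5.4(c) now gives the first expansion.

The same inequalities hold for quadratic regression, whose Laplace integral is $\asymp n^{-N/2}$. Subtracting the two expansions gives the Bayes factor. □
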